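# On the efficiency of cross-validation and $C_p$ in nonparametric Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Gaussian prior behind the cubic smoothing spline, choosing the smoothing parameter by $C_p$ instead of marginal likelihood multiplies its asymptotic variance by 10/3 (Stein, 1990; Kou, 2003a). This paper shows that the constant is one case of a law that needs neither splines nor normality. The loss of efficiency, measured by sandwich variances under the true prior, is governed by the exponent $\gamma$ in the growth $n^\gamma$ of the Fisher information about a scalar hyperparameter. We prove three results. (a) In every Bayesian model for conditionally i.i.d. data whose information diverges, is at most $n^{\gamma+o(1)}$, and owes a negligible share to the last observation, the loss of leave-one-out cross-validation has upper limit at least $(1+\gamma)/(2\gamma)$. (b) For exponential families with a log-concave true prior and regularly varying information of index $\gamma>0$, all limit points of the loss lie between $(1+\gamma)/(2\gamma)$ and $(1+\gamma)/\gamma$. For $\gamma<1$ neither constant can be improved. (c) The same sharp interval holds for $C_p$ with Gaussian noise and any log-concave true prior, when the information scales as the power $-\gamma$ of the noise variance. For cubic splines the interval is $[5/2,5]$. For a class of non-Gaussian spline priors it also contains the ratio of the limiting variances of the estimators themselves.

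*Key words or phrases:* Cross-validation – $C_p$ – Marginal likelihood – Fisher information – Log-concave prior – Smoothing splines

## 1. Introduction

Consider the regression model
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent standard normal errors. In a suitable orthonormal basis, the cubic smoothing spline multiplies the $i$th coordinate $z_i$ of the data by $a_i=1/(1+\lambda k_i)$, where the $k_i\ge0$ depend only on the design. It is the posterior mean when the coordinates of $f$ are independent $N(0,1/(\lambda k_i))$, with a flat prior where $k_i=0$. One can therefore choose $\lambda$ in two ways. Generalized maximum likelihood (GML) maximizes the marginal density of the data (Wahba, 1985). Cross-validation and $C_p$ minimize an estimate of prediction error.

The same choice arises for the hyperparameters of any Bayesian model. A predictive criterion gives some protection against a wrong prior, and one would like to know its cost when the prior is right. Stein (1990) showed that it doubles the variance for linear splines, and conjectured the factor 10/3 for cubic splines. Kou (2003a) proved the conjecture from sharp formulas for the $k_i$, and found the same factor for unequally spaced designs. Later comparisons treat penalized splines (Krivobokova, 2013) and Gaussian processes (Bachoc, 2014; Bachoc, Lagnoux and Nguyen, 2017).

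These results rest on calculations with quadratic forms. They do not cover binary responses, density estimation or nonlinear smoothers, and they leave open whether the loss is a feature of particular models or of cross-validation itself. We show that it is a feature of cross-validation, and that in a wide class of models one exponent determines it up to a factor of two. Let $I_n$ be the Fisher information about the hyperparameter, and let $\mathcal E_n$ be the ratio of sandwich variances defined in (2.2). The results are as follows.

- For any prior and likelihood with conditionally i.i.d. data, if $I_n\to\infty$, $I_{n-1}/I_n\to1$ and $I_n\le n^{\gamma+o(1)}$, then leave-one-out cross-validation has $\limsup\mathcal E_n\ge(1+\gamma)/(2\gamma)$. Among such models it can be asymptotically efficient only when the information grows at essentially the parametric rate.

- If $I_n$ is regularly varying with index $\gamma>0$, and two future observations have predictive correlation at most $\Lambda/n$, then all limit points of $\mathcal E_n$ lie in
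$$\Big[\frac{1+\gamma}{2\gamma},\ 1+\frac\Lambda\gamma\Big].\tag{1.1}$$
Exponential families of any dimension with log-concave priors have $\Lambda=1$. For them both ends are sharp when $\gamma<1$.

- For a Bayes smoother in Gaussian noise, $C_p$ is the score matching criterion of Hyvärinen (2005); see Ghosh, Ignatiadis, Koehler and Lee (2025). Koehler, Heckett and Risteski (2022) bound the loss of score matching through the Poincaré constant, which is of order $n$ in the spline model. We prove the dimension-free bounds (1.1) for $\Lambda$-Lipschitz Bayes smoothers whose information scales as the power $-\gamma$ of the noise variance.

- For priors with the smoothness of the cubic spline prior, any random design and a broad class of likelihoods, $\limsup\mathcal E_n\ge5/2$ unless the information stays bounded. For equally spaced designs, Gaussian noise and regular symmetric log-concave coefficients, the $C_p$ and GML estimates over a compact range are asymptotically normal with variance ratio in $[5/2,5]$.

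Section 2 derives finite sample inequalities for cross-validation, and Section 3 turns them into efficiency bounds. Section 4 treats $C_p$ and proves sharpness. Section 5 returns to spline regression, and Section 6 is a discussion. The longer proofs are in the appendix.

## 2. Bounds on the variance of the cross-validation score

### 2.1. The criteria and their efficiency

Let $Z_1,Z_2,\dots$ be i.i.d. given $f$, where $f$ has prior $\pi_\theta$ and $\theta$ is real. Expectations, and the $L^2$ norm and inner product, refer to the marginal law at the true value $\theta_0$. We assume that for every finite set $A$ the marginal law of $Z_A=(Z_i)_{i\in A}$ is differentiable in quadratic mean at $\theta_0$, with score $S_A$. This property passes from data to any statistic, whose score is the conditional expectation of the original score (Le Cam and Yang, 1988). Hence
$$S_A=E(S_B\mid Z_A),\qquad A\subset B.\tag{2.1}$$
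Write $S_n=S_{\{1,\dots,n\}}$, $I_n=\|S_n\|^2$ and $\delta_n=I_n-I_{n-1}\ge0$. A subscript $-i$ or $-ij$ means that these indices are deleted from $\{1,\dots,n\}$.

GML maximizes $\log p_\theta(Z_1,\dots,Z_n)$, so its estimating function is $S_n$. Leave-one-out cross-validation maximizes $\sum_i\log p_\theta(Z_i\mid Z_{-i})$ (Geisser and Eddy, 1979), so its estimating function is
$$U_n=\sum_{i=1}^nD_iS_n,\qquad D_iF=F-E(F\mid Z_{-i}).$$
The linearized error of an estimator with estimating function $U$ is $U/\langle S,U\rangle$, and its variance is the sandwich variance (Godambe, 1960). The *loss of efficiency* is the ratio of this variance to that of GML:
$$\mathcal E=\frac{\|S\|^2\|U\|^2}{\langle S,U\rangle^2}\ \ge1,\tag{2.2}$$
with $\mathcal E=\infty$ if the denominator vanishes. For $C_p$ in the Gaussian spline model, (2.2) is the ratio in formula (4.3) of Kou (2003a).

### 2.2. Finite sample inequalities

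Put
$$V_n=\|U_n\|^2,\qquad Q_n=n(n+1)\delta_n,\qquad c_n=\langle S_{-1}-S_{-12},\,S_{-2}-S_{-12}\rangle .$$

**Proposition 2.1.** *For $n\ge2$ we have $\langle S_n,U_n\rangle=n\delta_n$ and*
$$V_n=Q_n-Q_{n-1}-n\delta_n+n(n-1)c_n\ \ge\ \tfrac12(Q_n-Q_{n-1}).\tag{2.3}$$

*Proof.* By (2.1), $\langle S_n,D_iS_n\rangle=\|D_iS_n\|^2=\delta_n$. Let $R=S_n-S_{-12}$ and $h_j=S_{-j}-S_{-12}$ for $j=1,2$. Then $\|R\|^2=\delta_n+\delta_{n-1}$ and $\langle R,h_j\rangle=\|h_j\|^2=\delta_{n-1}$. Since $D_jS_n=R-h_j$,
$$\langle D_1S_n,D_2S_n\rangle=\delta_n-\delta_{n-1}+c_n .$$
By exchangeability, $V_n=n\delta_n+n(n-1)(\delta_n-\delta_{n-1}+c_n)$, which is the equality in (2.3). The inequality follows from
$$0\le\|R-h_1-h_2\|^2=\delta_n-\delta_{n-1}+2c_n.\qquad\square$$

Completing the square in a second difference is the device of discrete Bochner identities (Boudou, Caputo, Dai Pra and Posta, 2006). Here it bounds $V_n$ from below by the information sequence alone.

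For an upper bound, let $W=(Z_1,\dots,Z_n)$ and define the *predictive correlation*
$$\rho_n=\sup E\{h(W;Z_{n+1})\,h(W;Z_{n+2})\},$$
the supremum being over $h$ with $E\{h(W;Z_{n+1})\mid W\}=0$ and $\|h(W;Z_{n+1})\|\le1$. By definition,
$$c_n\le\rho_{n-2}\,\delta_{n-1}.\tag{2.4}$$
The same quantity limits how fast $\delta_n$ and $V_n$ can fall. This will let us pass from averages over $n$ to individual $n$.

**Proposition 2.2.** *If $n\ge3$ and $\rho=\rho_{n-2}<1$, then*
$$\delta_{n-1}\le\frac{\delta_n}{(1-\rho)^2},\qquad V_{n-1}\le V_n+2\Big(\frac{n\rho}{1-\rho}\Big)^2\delta_{n-1}.$$

*Proof.* See the appendix.

Consider a minimal exponential family $\exp\{f'T(z)-\psi(f)\}$, with $\psi$ finite on $\mathbb R^d$, and a log-concave prior on $f$. Call a model *log-concave exponential* if, for each $n$, the law of $(Z_1,\dots,Z_n)$ at $\theta_0$ is a total variation limit of laws of this kind. The dimension $d$ may grow in the limit.

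An example is sampling from the density $e^f/\int_0^1e^f$, where $f$ has a Gaussian or any other log-concave prior on $C[0,1]$. To see this, approximate $f-f(0)$ by its piecewise linear interpolants.

**Proposition 2.3.** *In a log-concave exponential model, $\rho_n\le1/(n+1)$.*

*Proof.* See the appendix.

## 3. Marginal Bayesian efficiency of cross-validation

By Proposition 2.1, the loss of cross-validation is $\mathcal E_n=I_nV_n/(n\delta_n)^2$. The first theorem puts no structural condition on the prior or the likelihood.

**Theorem 3.1.** *Suppose that $I_n\to\infty$ and $\delta_n/I_n\to0$. Let $\gamma_*=\liminf n\delta_n/I_n$. Then*
$$\limsup_{n\to\infty}\mathcal E_n\ge\frac12\Big(1+\frac1{\gamma_*}\Big),\qquad\text{and}\qquad\gamma_*\le\liminf_{n\to\infty}\frac{\log I_n}{\log n}.$$

*Proof.* Suppose $\mathcal E_n\le\ell<\infty$ for all large $n$, so that $\delta_n>0$. Put $t_n=\delta_n/I_n$ and $w_n=I_n/Q_n=1/\{n(n+1)t_n\}$. By (2.3),
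$$Q_{n-1}\ge Q_n-2\ell n^2\delta_n^2/I_n\ge Q_n(1-2\ell t_n).$$
Since $I_{n-1}=I_n(1-t_n)$ and $t_n\to0$, it follows that
$$w_{n-1}-w_n\le\frac{(2\ell-1)\,w_nt_n}{1-2\ell t_n}=\frac{2\ell-1+o(1)}{n(n+1)}.\tag{3.1}$$
Also $\liminf w_n=0$, since otherwise $\sum t_n<\infty$ and $I_n$ would be bounded. Sum (3.1) from $n+1$ up to indices along which $w$ tends to zero. This gives $(n+1)w_n\le2\ell-1+o(1)$. Hence $\gamma_*\ge1/(2\ell-1)$, which is the first claim. The second follows from $\log I_n-\log I_{n-1}\ge t_n$. $\square$

Under these hypotheses, $\mathcal E_n\to1$ forces $I_n\ge n^{1-o(1)}$. If $I_n$ grows more slowly than every power of $n$, the loss is unbounded.

Recall that $I_n$ is regularly varying with index $\gamma$ if $I_{\lceil nt\rceil}/I_n\to t^\gamma$ for all $t>0$.

**Theorem 3.2.** *Suppose that $I_n$ is regularly varying with index $\gamma>0$ and that $\limsup n\rho_n\le\Lambda<\infty$. Then $n\delta_n/I_n\to\gamma$ and*
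$$\frac{1+\gamma}{2\gamma}\le\liminf_{n\to\infty}\mathcal E_n\le\limsup_{n\to\infty}\mathcal E_n\le1+\frac\Lambda\gamma.\tag{3.2}$$
*If also $nc_n/\delta_n\to\kappa$, then $\mathcal E_n\to1+\kappa/\gamma$.*

*Proof.* See the appendix.

Combining this with Proposition 2.3 gives

**Corollary 3.3.** *In a log-concave exponential model with regularly varying information of index $\gamma>0$, every limit point of $\mathcal E_n$ lies between $(1+\gamma)/(2\gamma)$ and $(1+\gamma)/\gamma$.*

*Remark 1.* Proposition 2.1 also covers $K$-fold cross-validation with equal folds, each scored by its joint predictive density: treat a fold as one observation. Suppose $I_n$ is regularly varying with index $\gamma>0$. Put $u=1-(1-1/K)^\gamma$ and $v=(1-1/K)^\gamma-(1-2/K)^\gamma$. With no condition on $\rho_n$, the lower limit of the loss is at least
$$\frac{(K+1)u-(K-1)v}{2Ku^2}.$$
For $\gamma=1/4$ and ten folds this exceeds 2.33.

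## 4. The $C_p$ criterion under general priors

We now drop exchangeability. Let $y=f+\sqrt s\,\varepsilon$ in $\mathbb R^n$, where $\varepsilon$ is standard normal and $f\sim\pi_\theta$. The noise variance $s$ ranges over an open interval $\mathcal T\subset(0,\infty)$ containing its actual value 1. Let $\mu$ be the marginal density of $y$, and put
$$v=\nabla\log\mu,\qquad H=-\nabla^2\log\mu,\qquad L=\Delta+v\cdot\nabla .$$
The posterior mean is $\hat f=y+sv$. Its unbiased risk estimate (C. Stein, 1981) is
$$C_p(\theta)=|y-\hat f|^2+2s\operatorname{div}\hat f-ns=ns+s^2(|v|^2+2\operatorname{div}v).$$
For a Gaussian prior this is the usual $C_p$ statistic.

We assume that for each $s\in\mathcal T$ the law of $y$ is differentiable in quadratic mean at $\theta_0$, and that its score $S$ has a finite moment of some order greater than two. The derivative of $C_p$ at $\theta_0$ is $2s^2LS$, so we take $U=LS$ in (2.2). Define the following functions of $s$:
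$$I=ES^2,\quad J=E|\nabla S|^2,\quad V=EU^2,\quad X=E\operatorname{tr}\{(\nabla^2S)^2\},\quad Y=E(\nabla S\cdot H\nabla S).$$

**Proposition 4.1.** *We have $\langle S,U\rangle=-J$, so that $\mathcal E=IV/J^2$. With primes denoting derivatives in $s$,*
$$I'=-J,\qquad I''=X+2Y,\qquad V=X+Y,\tag{4.1}$$
$$V'\le E|H\nabla S|^2.\tag{4.2}$$

*Proof.* See the appendix.

*Remark 2.* The identities (4.1) are not new. The last is Bochner's formula. Klartag and Putterman (2021) derived the first two for log-concave measures, and compared them with the last, to show that the Poincaré constant increases along the heat flow. We use their calculus to obtain the further inequality (4.2), the counterpart of Proposition 2.2.

**Theorem 4.2.** *Consider a sequence of such models with $I_n(s)/I_n(1)\to s^{-\gamma}$ for all $s\in\mathcal T$, where $\gamma>0$.*

*(a) For any priors and any $a<b$ in $\mathcal T$,*
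$$\liminf_{n\to\infty}\ \sup_{a\le s\le b}\mathcal E_n(s)\ge\frac{1+\gamma}{2\gamma}.$$

*(b) If at $\theta_0$ the map $y\mapsto\hat f$ is $\Lambda$-Lipschitz for all $n$ and all $s\in\mathcal T$, then $\mathcal E_n=\mathcal E_n(1)$ satisfies (3.2). This holds with $\Lambda=1$ when the priors $\pi_{\theta_0}$ are log-concave.*

*Proof.* See the appendix.

*Remark 3.* In the Gaussian spline model the $z_i$ with $k_i>0$ are independent $N(0,\tau_i)$, and a direct calculation gives $X=Y=\sum(\partial_\theta\tau_i)^2/\tau_i^4$. Thus, for every design and every $n$,
$$\mathcal E=\frac23\,\frac{I\,I''}{(I')^2}.$$
For $I$ proportional to $s^{-1/4}$ the right side is $\frac23\cdot5$, whatever the constant of proportionality. This explains both the value 10/3 and its independence of the design.

We next show that the bounds are attained or approached. Fix $0<\gamma<1$ and an integer $d\ge1$. Let $\phi$ be the standard normal density and $h$ the orthonormal Hermite polynomial of degree $d$. Let $f_j=j^{-1/(2\gamma)}\xi_j$, where the $\xi_j$ are i.i.d. with density
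$$\phi(x)\,\frac{\{1+\theta h(x)/2\}^2}{1+\theta^2/4},\qquad\theta_0=0 .$$
For cross-validation, observe $Z_i=f+\varepsilon_i$, where each $\varepsilon_i$ is an infinite standard normal sequence. For $C_p$, observe $y_j=\sqrt n f_j+\sqrt s\,\varepsilon_j$ for $j\le n$.

**Theorem 4.3.** *These models satisfy the hypotheses of Corollary 3.3 and of Theorem 4.2(b) with $\Lambda=1$, respectively. In both,*
$$\mathcal E_n\to\frac d{d+1}\cdot\frac{1+\gamma}\gamma .$$

*Proof.* See the appendix.

The lower bound is attained at $d=1$, and the upper bound is approached as $d\to\infty$. For $\gamma=1/4$ the limits are $5/2,\ 10/3,\ 15/4,\dots$. The second of these, whose score is that of a change of scale, is the constant of Stein and Kou.

## 5. Spline regression with general priors, likelihoods and sampling schemes

First let the $x_i$ be i.i.d. from an arbitrary distribution on $[0,1]$. Let $y_i$ have density $p(y\mid f(x_i))$, put $Z_i=(x_i,y_i)$, and take the prior
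$$f(x)=\beta_0+\beta_1x+e^\theta\sum_{j\ge1}\xi_j\varphi_j(x),\qquad\sup_x|\varphi_j(x)|\le Cj^{-m}.$$
Integrated Brownian motion, the cubic spline prior, has such an expansion with $m=2$. We assume the following.

(i) The $\xi_j$ are i.i.d. with mean zero and a positive density $q$, continuously differentiable off the origin. Both $\xi$ and $\xi q'(\xi)/q(\xi)$ have finite fourth moments. The vector $(\beta_0,\beta_1)$ is independent of them, with a fixed law of finite variance.

(ii) The density $p(y\mid u)$ is positive and continuously differentiable in $u$, and $\sup_uE_u|\partial_u\log p|^4<\infty$. The Kullback–Leibler divergence between $p(\cdot\mid u)$ and $p(\cdot\mid u')$ is at most $C(u-u')^2$.

Condition (ii) holds for normal and Student errors, and for logistic and probit regression.

**Theorem 5.1.** *Assume (i), (ii) and $m>3/2$. Then $I_n=O(n^{1/(2m)})$ and $\delta_n\to0$. Consequently, either $I_n$ is bounded, or leave-one-out cross-validation has $\limsup\mathcal E_n\ge m+\frac12$.*

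*Proof.* See the appendix.

If $I_n$ is bounded, neither criterion has a sandwich variance that tends to zero.

We turn to the estimators themselves. Return to a fixed design and to the spline coordinates with $k_i>0$. Suppose that
$$z_i=r_i\xi_i+\varepsilon_i,\qquad r_i=(\lambda k_i)^{-1/2},\qquad\lambda=e^{-2\theta}.$$
The Bayes smoother is nonlinear unless the $\xi_i$ are normal. We assume the following.

(iii) The $\xi_i$ are i.i.d. with a positive, symmetric, log-concave density $q$ that is $C^3$ off the origin. The functions $(x\,d/dx)^j\log q$, $j=1,2,3$, are bounded by polynomials.

(iv) For some $m>1$, $c>0$ and $N=N_n\to\infty$ with $N=o(n)$, we have $k_{\lceil xN\rceil}\to x^{2m}$ for all $x>0$, and $k_i\ge c(i/N)^{2m}$ whenever $k_i>0$.

Condition (iii) covers normal, Laplace and logistic coefficients. For cubic splines with spacing $1/n$, Corollary 2.2 of Kou (2003a) states that
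$$\frac{\pi^4(i-2)^4}{n}\Big(1-\frac{\pi^2(i-2)^2}{18n^2}\Big)\le k_i\le\frac{\pi^4(i-1)^4}{n},\qquad i\ge3 .$$
So (iv) holds for them with $m=2$ and $N=n^{1/4}/\pi$.

**Theorem 5.2.** *Assume (iii) and (iv). Let $\hat\theta^{GML}$ and $\hat\theta^{C_p}$ optimize the two criteria over a fixed compact interval $\Theta$ with $\theta_0$ in its interior. Then*
$$\sqrt N(\hat\theta^{GML}-\theta_0)\Longrightarrow N(0,\tau^2),\qquad\sqrt N(\hat\theta^{C_p}-\theta_0)\Longrightarrow N(0,\mathcal E\tau^2),$$
*where $0<\tau<\infty$ and $m+\frac12\le\mathcal E\le2m+1$.*

*Proof.* See the appendix.

## 6. Discussion

The loss found by Stein and Kou comes from the form of the criteria. Cross-validation and $C_p$ use only the change in the score when a little information is removed. Inequality (2.3) and the identities (4.1) show that this change cannot be aligned with the whole score while the information grows like a power below one. Efron (2001) exhibited a density under which $C_p$ is maximum likelihood. There is no conflict, since that density does not arise from a prior (Kou, 2003b).

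The results have limits. They concern one hyperparameter and a correctly specified prior. Cross-validation is scored by the log predictive density, and $C_p$ uses a known noise variance. Outside Theorem 5.2 the statements are about the ratio (2.2); identifying it with a ratio of limiting variances requires the usual expansion of the estimators and uniform integrability. Finally, regular variation of the information is a hypothesis of Theorems 3.2 and 4.2, and we have verified it only for priors with independent coordinates. Theorems 3.1 and 5.1 do not need it.

## Appendix: Detailed proofs

Throughout, $C$ denotes a constant that may change from line to line.

*Proof of Proposition 2.2.* Let $W$ denote $n-2$ observations and $Z,Z'$ two more. On the Hilbert space of functions $h(W;Z)$ with $E(h\mid W)=0$, define
$$(\mathcal Kh)(W;Z)=E\{h(W;Z')\mid W,Z\}.$$
This operator is self-adjoint by exchangeability. It is nonnegative because $\langle h,\mathcal Kh\rangle=\|E(h\mid W,f)\|^2$. Its norm is therefore $\rho$.

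Let $F$ be a symmetric square integrable function of $Z_1,\dots,Z_n$. For $i<n$ define
$$h_F(Z_{-in};Z_i)=E(F\mid Z_{-n})-E(F\mid Z_{-in}).$$
By symmetry, $E(F\mid Z_{-i})-E(F\mid Z_{-in})=h_F(Z_{-in};Z_n)$. Hence
$$E(D_iF\mid Z_{-n})=(h_F-\mathcal Kh_F)(Z_{-in};Z_i),\qquad\text{so}\qquad(1-\rho)\|h_F\|\le\|D_iF\|.\tag{A.1}$$
For $F=S_n$ we have $\|h_S\|^2=\delta_{n-1}$, and (A.1) is the first claim.

Next let $\bar U=E(U_n\mid Z_{-n})$ and $R_i=(\mathcal Kh_S)(Z_{-in};Z_i)$. We have $U_{n-1}=\sum_{i<n}h_S(Z_{-in};Z_i)$ and $E(D_nS_n\mid Z_{-n})=0$. So (A.1) gives
$$U_{n-1}=\bar U+\sum_{i<n}R_i,\qquad\|R_i\|\le\rho\,\delta_{n-1}^{1/2}.$$
Let $e=\|D_iU_n\|$, which does not depend on $i$. Then $\|\bar U\|^2=V_n-e^2$. Since $R_i$ is orthogonal to functions of $Z_{-in}$, we have $\langle\bar U,R_i\rangle=\langle h_U,\mathcal Kh_S\rangle$. By (A.1) with $F=U_n$, $\|h_U\|\le e/(1-\rho)$. Therefore
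$$V_{n-1}\le V_n-e^2+\frac{2n\rho\,\delta_{n-1}^{1/2}}{1-\rho}\,e+n^2\rho^2\delta_{n-1}.$$
Maximizing over $e$ proves the second claim. $\square$

*Proof of Proposition 2.3.* Bounded functions are dense in $L^2$. So it suffices to show, for bounded $h$ and $W=(Z_1,\dots,Z_n)$, that
$$(n+1)\,E\operatorname{cov}\{h(W;Z_{n+1}),h(W;Z_{n+2})\mid W\}\le E\operatorname{var}\{h(W;Z_{n+1})\mid W\}.\tag{A.2}$$
Both sides are continuous in total variation. Indeed, $\|E(h\mid W)\|^2$ is the supremum of $2Ehg-Eg^2$ over functions $g(W)$ with $|g|\le\sup|h|$. We may therefore assume $d<\infty$. After convolution with a narrow normal density, we may also assume that the prior has a smooth, positive, log-concave density.

The inequality of Brascamp and Lieb (1976) states that under a density $e^{-\Psi}$ with $\nabla^2\Psi>0$,
$$\operatorname{var}G\le E\{\nabla G\cdot(\nabla^2\Psi)^{-1}\nabla G\}.$$
The posterior given $W$ has $\nabla^2\Psi\ge n\nabla^2\psi$. Take $G(f)=E_fh(W;Z)$ with $W$ fixed. Then $\nabla G=\operatorname{cov}_f(h,T)$ and $\nabla^2\psi=\operatorname{cov}_fT$, so $\nabla G\cdot(\nabla^2\psi)^{-1}\nabla G\le\operatorname{var}_fh$. Thus
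$$n\operatorname{var}(G\mid W)\le E(\operatorname{var}_fh\mid W)=\operatorname{var}(h\mid W)-\operatorname{var}(G\mid W).$$
The conditional covariance in (A.2) equals $\operatorname{var}(G\mid W)$, and (A.2) follows. $\square$

The next lemma is a form of the classical monotone density argument (Bingham, Goldie and Teugels, 1987).

**Lemma A.1.** *Let $F_n$ be locally integrable and $g$ continuous on an open interval. Suppose that on each compact subinterval*
$$F_n(t)\le F_n(t')+C|t-t'|+o(1)$$
*uniformly over $t<t'$, or else uniformly over $t>t'$. If $\liminf\int_a^bF_n\ge\int_a^bg$ for all $a<b$, then $\liminf F_n(t)\ge g(t)$ for every $t$. If $\limsup\int_a^bF_n\le\int_a^bg$ for all $a<b$, then $\limsup F_n(t)\le g(t)$ for every $t$.*

*Proof.* Up to $C\eta+o(1)$, the value $F_n(t)$ is bounded below by one of its averages over $[t-\eta,t]$ and $[t,t+\eta]$, and above by the other. Let $n\to\infty$ and then $\eta\to0$. $\square$

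*Proof of Theorem 3.2.* By monotonicity, $I_{\lceil nt\rceil}/I_n\to t^\gamma$ locally uniformly. Summing the inequalities of Proposition 2.2 gives, for large $j<l$,
$$\delta_j-\delta_l\le C(I_l-I_j)/j,\qquad V_j-V_l\le C(I_{l-1}-I_{j-1}).$$
So both $n\delta_{\lceil nt\rceil}/I_n$ and $V_{\lceil nt\rceil}/I_n$ satisfy the first hypothesis of Lemma A.1. The integral of the former over $[a,b]$ tends to $b^\gamma-a^\gamma$. The lemma at $t=1$ gives $n\delta_n/I_n\to\gamma$.

It follows that when $j/n\to a$ and $l/n\to b$,
$$\frac{Q_l-Q_j}{nI_n}\to\int_a^b\gamma(1+\gamma)t^\gamma dt,\qquad\frac1{nI_n}\sum_{i=j+1}^li\delta_i\to\int_a^b\gamma t^\gamma dt .$$
By (2.4), $i(i-1)c_i\le(\Lambda+o(1))\,i\delta_i$. Summing (2.3), we see that all limit points of $\int_a^bV_{\lceil nt\rceil}\,dt/I_n$ lie between
$$\tfrac12\gamma(1+\gamma)\int_a^bt^\gamma dt\qquad\text{and}\qquad\gamma(\gamma+\Lambda)\int_a^bt^\gamma dt.$$
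By the lemma, the limit points of $V_n/I_n$ lie between $\gamma(1+\gamma)/2$ and $\gamma(\gamma+\Lambda)$. Since $\mathcal E_n\sim V_n/(\gamma^2I_n)$, this proves (3.2). If $nc_n/\delta_n\to\kappa$, the integrals converge to $\gamma(\gamma+\kappa)\int_a^bt^\gamma dt$, which gives the last claim. $\square$

*Proof of Proposition 4.1.* We first justify the calculus. Fix $s_0<s$ in $\mathcal T$ and write $y_s=y_{s_0}+\eta$, with $\eta$ normal and independent of $y_{s_0}$. As in (2.1), $S=E(S_{s_0}\mid y_s)$. So $\mu$ and $\mu S$ are smooth solutions of the heat equation $\partial_s=\frac12\Delta$. Moreover,
$$\partial^\alpha\mu/\mu=E\{P_\alpha(\eta)\mid y_s\},\qquad\partial^\alpha(\mu S)/\mu=E\{S_{s_0}P_\alpha(\eta)\mid y_s\}$$
for polynomials $P_\alpha$. Ratios of the first kind have all moments, and those of the second kind have a moment of order greater than two, locally uniformly in $s$.

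Every integrand below is a polynomial in these ratios, of degree at most two in the second kind. This class is closed under $\partial_s$ and $\nabla$, and its members are integrable by Hölder's inequality. Hence we may differentiate expectations and integrate by parts.

Integration by parts gives $E(F\,LG)=-E(\nabla F\cdot\nabla G)$. So $\langle S,U\rangle=-J$. Since $\nabla LS=L\nabla S-H\nabla S$, it also gives $V=-E(\nabla S\cdot\nabla LS)=X+Y$.

Let $\mathcal A=\partial_s-\frac12\Delta-v\cdot\nabla$. Then
$$(EF)'=E\mathcal AF,\qquad\mathcal A(FG)=F\mathcal AG+G\mathcal AF-\nabla F\cdot\nabla G,\qquad\mathcal A\nabla F=\nabla\mathcal AF-H\nabla F .$$
The heat equation gives $\mathcal AS=0$ and $\mathcal A\log\mu=-\frac12|v|^2$. Hence $\mathcal A\nabla S=-H\nabla S$ and $\mathcal Av=0$. The product rule now yields $I'=-J$ and $J'=-X-2Y$. The same rules give
$$\mathcal A\Delta S=-\operatorname{div}(H\nabla S)-\operatorname{tr}(H\nabla^2S),\qquad\mathcal A(v\cdot\nabla S)=-v\cdot H\nabla S+\operatorname{tr}(H\nabla^2S).$$
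The trace terms cancel, so $\mathcal AU=-\mu^{-1}\operatorname{div}(\mu H\nabla S)$. Therefore
$$V'=2E(\nabla U\cdot H\nabla S)-E|\nabla U|^2\le E|H\nabla S|^2.\qquad\square$$

*Proof of Theorem 4.2.* By (4.1), $V=(I''+X)/2\ge I''/2$.

(a) Suppose $\mathcal E_n\le\ell$ on $[a,b]$ along a subsequence. Then $I_nI_n''\le2\ell(I_n')^2$ there, which says that $I_n^{1-2\ell}$ is convex. The normalized limit $s^{\gamma(2\ell-1)}$ is then convex, so $\gamma(2\ell-1)\ge1$.

(b) The Jacobian of $\hat f$ is $\mathrm{Id}-sH=\operatorname{cov}(f\mid y)/s$. Its eigenvalues lie in $[0,\Lambda]$. For log-concave priors they lie in $[0,1]$, by the Brascamp–Lieb inequality. Hence $Y\ge(1-\Lambda)J/s$, and
$$\tfrac12I''\le V=I''-Y\le I''+(\Lambda-1)J/s.\tag{A.3}$$
On compact subintervals, (4.1) and (4.2) give $J'\le CJ$ and $V'\le CJ$, with $C$ independent of $n$. So for $s<t$, both $J(t)-J(s)$ and $V(t)-V(s)$ are at most $C\{I(s)-I(t)\}$. The monotone functions $I_n/I_n(1)$ converge locally uniformly. Thus Lemma A.1 applies to $J_n/I_n(1)$ and to $V_n/I_n(1)$.

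The first application gives $J_n(s)/I_n(1)\to\gamma s^{-\gamma-1}$, and hence
$$\int_a^bI_n''\,ds\big/I_n(1)\to\int_a^b\gamma(1+\gamma)s^{-\gamma-2}ds.$$
By (A.3), the second application places the limit points of $V_n(1)/I_n(1)$ between $\gamma(1+\gamma)/2$ and $\gamma(\gamma+\Lambda)$. Dividing by $\gamma^2$ gives (3.2). $\square$

*Proof of Theorem 4.3.* Let $a_j(n)=n/(n+j^{1/\gamma})$ and $b_j=1-a_j$. For $r\ge1$ and $t\ge0$, convergence of Riemann sums gives
$$\sum_ja_j^rb_j^t\sim\gamma B(r-\gamma,t+\gamma)\,n^\gamma,\tag{A.4}$$
where $B$ is the beta function. This holds whether the sum is over all $j$ or over $j\le n$; compare Theorem 2.3 of Kou (2003a). We also use Mehler's formula: if $\xi,\zeta$ are jointly standard normal with correlation $\varrho$, then $E\{h(\xi)\mid\zeta\}=\varrho^dh(\zeta)$.

Consider $C_p$ first. The prior at $\theta_0$ is Gaussian. With $\zeta_j$ the standardized $y_j$, the score is $S=\sum a_j(n/s)^{d/2}h(\zeta_j)$. By (A.4), $I_n(s)/I_n(1)\to s^{-\gamma}$. At $s=1$, Hermite's equation gives $LS=-d\sum b_ja_j^{d/2}h(\zeta_j)$. Hence
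$$\mathcal E_n=\frac{\sum a_j^d\,\sum a_j^db_j^2}{(\sum a_j^db_j)^2}\to\frac d\gamma\cdot\frac{1+\gamma}{d+1}.$$

Now consider cross-validation. Since $f\in\ell^2$, truncating $f$ shows that the model is log-concave exponential. Let $\zeta_j$ be the standardized sample mean of coordinate $j$. The likelihood ratio of that coordinate is $1+\theta a_j^{d/2}h(\zeta_j)+\theta^2R_j$. Here $ER_j=0$, and $\|R_j\|^2\le Ca_j$ for $|\theta|\le1$ by Mehler's formula. Since $\sum a_j<\infty$, the product over $j$ is differentiable in $L^2$, and hence in quadratic mean. Its score is $S_n=\sum a_j^{d/2}h(\zeta_j)$. So $I_n=\sum a_j^d$ is regularly varying with index $\gamma$.

Write $\nu=n-1$ and evaluate $a_j,b_j$ at $\nu$. Two leave-one-out means of coordinate $j$ have correlation $1-b_j/\nu$. Also $a_j(n-2)=a_j\{1-b_j/(\nu-a_j)\}$. Therefore
$$c_n=\langle S_{-1},S_{-2}\rangle-I_{n-2}=\sum_ja_j^d\Big\{\Big(1-\frac{b_j}\nu\Big)^d-\Big(1-\frac{b_j}{\nu-a_j}\Big)^d\Big\}\sim\frac d{n^2}\sum_ja_j^{d+1}b_j .$$
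By (A.4) and $\delta_n\sim\gamma I_n/n$, we get $nc_n/\delta_n\to(d-\gamma)/(d+1)$. The last part of Theorem 3.2 gives the stated limit. $\square$

*Proof of Theorem 5.1.* Let $N=\lceil n^{1/(2m)}\rceil$ and $f_>=e^\theta\sum_{j>N}\xi_j\varphi_j$. Augment the data by
$$\zeta=(\beta_0,\beta_1,e^\theta\xi_1,\dots,e^\theta\xi_N,\xi_{N+1},\xi_{N+2},\dots).$$
For $l\le n$, the score of $(\zeta,Z_1,\dots,Z_l)$ is
$$T_l=-\sum_{j\le N}\Big\{1+\frac{\xi_jq'(\xi_j)}{q(\xi_j)}\Big\}+\sum_{i\le l}t_i,\qquad t_i=f_>(x_i)\,\partial_u\log p(y_i\mid f(x_i)).$$
We have $Ef_>(x)^4\le C(\sum_{j>N}j^{-2m})^2\le C(N/n)^2$. Given $\zeta$, the $t_i$ are i.i.d. with mean zero. So $Et_i^4\le C(N/n)^2$ and $ET_l^4\le CN^2$, locally uniformly in $\theta$. In particular the augmented information is continuous in $\theta$, which gives differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). Writing $E_l=E(\cdot\mid Z_1,\dots,Z_l)$, we obtain $S_l=E_lT_l$. Hence $I_n\le CN$.

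Next we bound the mutual information between $\zeta$ and $(Z_1,\dots,Z_n)$. Form $\tilde f$ by rounding the first $N+2$ coordinates of $\zeta$ to multiples of $1/n$ and dropping $f_>$. Its entropy is at most $CN\log n$, and $E\{f(x)-\tilde f(x)\}^2\le CN/n$. The mutual information is at most the mean divergence of the sampling law from any fixed law. Take for that law the mixture over $\tilde f$, and bound the mixture below by the term for the realized $\tilde f$. By (ii), the result is at most $CN\log n+CN$.

For conditionally i.i.d. data the increments of mutual information are nonincreasing. So the mean Kullback–Leibler divergence of the posterior of $\zeta$ at time $n$ from that at time $n-1$ is at most $CN(\log n)/n$.

Finally, $S_n-S_{n-1}=(E_n-E_{n-1})T_{n-1}+E_nt_n$. Truncate $T_{n-1}$ at level $M$. Apply Pinsker's inequality to the truncated part and the fourth moment bound to the remainder. This gives
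$$\delta_n\le C\Big(\frac{M^2N\log n}n+\frac{N^2}{M^2}+\frac Nn\Big).$$
With $M^4=Nn$ we get $\delta_n\le CN^{3/2}n^{-1/2}\log n$, which tends to zero because $m>3/2$. If $I_n\to\infty$, Theorem 3.1 applies with $\gamma_*\le1/(2m)$. $\square$

*Proof of Theorem 5.2.* Let $\mu_r$ be the density of $z=g+\varepsilon$, where $g=r\xi$. Up to constants, the two criteria to be minimized are $\sum_i\ell(r_i,z_i)$, with
$$\ell=-\log\mu_r\qquad\text{or}\qquad\ell=2\,\partial_z^2\mu_r/\mu_r-(\partial_z\mu_r/\mu_r)^2 .$$
Differentiation in $\theta$ acts as $r\partial_r$. We first show that for some $K$,
$$|(r\partial_r)^j\ell(r,z)|\le C\min(1,r)\Big(1+\frac{|z|}{1+r}\Big)^K,\qquad j=1,2,3.\tag{A.5}$$
These derivatives are polynomials in the ratios $R_{jl}=(r\partial_r)^j\partial_z^l\mu_r/\mu_r$ with $j\le3$ and $l\le2$. Each monomial contains a ratio with $j\ge1$. So it suffices to prove the bound for each $R_{jl}$, omitting the factor $\min(1,r)$ when $j=0$.

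The posterior of $g$ is log-concave relative to $N(z,1)$. Its variance is therefore at most one, and its centered moments are bounded by absolute constants (Brascamp and Lieb, 1976). Its mean is 1-Lipschitz in $z$ and vanishes at $z=0$. Thus
$$E(|g|^k\mid z)\le C(1+|z|)^k.\tag{A.6}$$

*Case I: $r\le1$.* Differentiating $\mu_r(z)=E\phi(z-r\xi)$ shows that $R_{jl}$ is the posterior mean of a polynomial in $(g,z)$, divisible by $g$ when $j\ge1$. Choose $c_0>0$ with $Ee^{2c_0|\xi|}<\infty$. If $r|z|\le c_0$ and $k\ge1$, then
$$E(|g|^k\mid z)\le r^k\,E(|\xi|^ke^{c_0|\xi|})\big/E(e^{-c_0|\xi|-\xi^2/2})\le Cr .$$
If $r|z|>c_0$, then (A.6) gives the bound $Cr(1+|z|)^{k+1}$. This settles the case.

*Case II: $r>1$.* Differentiate $\mu_r(z)=\int\phi(z-g)\,q(g/r)\,r^{-1}dg$ instead. By (iii), $R_{jl}$ is the posterior mean of a polynomially bounded function of $\xi$ times a polynomial in $z-g$. By (A.6), the posterior moments of $\xi$ are bounded by powers of $C(1+|z|/r)$. The same holds for $z-g$. Its centered moments are bounded, and integration by parts gives
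$$E(z-g\mid z)=-r^{-1}E\{(\log q)'(\xi)\mid z\},$$
where the monotone function $(\log q)'$ is polynomially bounded. This proves (A.5).

Under $\theta_0$, the variables $z_i/(1+r_i)$ have uniformly bounded moments. Let $M_i$ be the supremum over $\Theta$ of the absolute values of the first three $\theta$-derivatives of $\ell(r_i,z_i)$. By (A.5), each $L^p$ norm of $M_i$ is at most $C\min(1,r_i)$. By (iv), $\sum\min(1,r_i)=O(N)$. Dominated convergence also gives
$$N^{-1}\sum_iG(r_i)\to\int_0^\infty G(e^{\theta_0}x^{-m})\,dx\tag{A.7}$$
at $\theta_0$, for every continuous $G$ with $|G(r)|\le C\min(1,r)$.

Subtract from each criterion its value at $\theta_0$ and divide by $N$. The resulting process has variance $O(1/N)$ and Lipschitz constant $O_p(1)$. The mean of its $i$th summand is the Kullback–Leibler divergence between the two laws of $z_i$ for GML. For $C_p$, integration by parts shows that it is the mean squared difference of their log-derivatives. Both are positive for $\theta\ne\theta_0$. By (A.7), the process converges uniformly in probability to a continuous function with its unique minimum at $\theta_0$. So both estimators are consistent.

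By (A.7) again, $I_n/N$, $J_n/N$ and $V_n/N$ converge to finite positive limits $\bar I$, $\bar J$ and $\bar V$. The first derivatives of the criteria at $\theta_0$ are $-S$ and $2U$. After division by $\sqrt N$ they are asymptotically normal by Lyapunov's theorem, with variances $\bar I$ and $4\bar V$. The second derivatives, divided by $N$, converge in probability to $\bar I$ and $2\bar J$. The third derivatives are uniformly $O_p(N)$. A Taylor expansion gives the two normal limits, with $\tau^2=1/\bar I$ and $\mathcal E=\bar I\bar V/\bar J^2=\lim\mathcal E_n$.

Changing the noise variance to $s$ has the same effect on the information as replacing $r_i$ by $r_i/\sqrt s$. So (A.7) gives $I_n(s)/I_n(1)\to s^{-1/(2m)}$. The prior is log-concave. By (A.5), the family is differentiable in quadratic mean and its score has all moments. Theorem 4.2(b) with $\gamma=1/(2m)$ and $\Lambda=1$ now gives $m+\frac12\le\mathcal E\le2m+1$. $\square$
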